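\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{summary}{Theorem}
\renewcommand{\thesummary}{\Alph{summary}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\AQCC}{\mathit{AQCC}}
\newcommand{\AEC}{\mathit{AEC}}

\title{\textbf{The Reverse Shannon Theorem for Bipartite Unitary Gates\\ Holds up to an Optimal Factor $\Theta(\log d)$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With free entanglement, a one-way quantum channel can be simulated at a rate equal to its capacity. Compression theorems for interactive protocols express the cost of a simulation as an information cost, and leave open how that cost compares with capacity. We determine the worst-case ratio between the two for bipartite unitary gates, up to a constant factor. Cost is measured per copy, over many parallel copies, at vanishing diamond-norm error. We first give an explicit diagonal gate on $m+m$ qubits whose entangling capacity and entanglement-assisted classical capacities are at most $15$ for every even $m$. Simulating it takes at least $m/2$ qubits per copy, with any shared entanglement and any number of rounds. With free classical communication and no catalyst, it takes at least $m/2$ ebits per copy. We then show that no gate has a larger ratio, up to a constant. Every gate whose smaller side has dimension $d$ can be simulated, without shared entanglement, at a rate $O(\log d)$ times any one of these capacities.
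\end{abstract}

\tableofcontents

\section{Introduction}
In one-way communication with free entanglement, a noisy channel is described asymptotically by a single number. The quantum reverse Shannon theorem states that the communication needed to simulate the channel equals the communication that can be extracted from it~\cite{bdhsw,bcr}. Desruisseaux, Ducharme, Padda and Touchette~\cite{ddpt} recently carried the simulation half of this statement to the interactive setting, by compressing protocols with worst-case classical inputs down to their prior-free quantum information cost. The other half is missing. An information cost is a sum over the messages of a chosen protocol, and it is not clear what it has to do with the capacity of the interaction being simulated.

We compare cost and capacity for unitary interactions, where the question goes back to Bennett, Harrow, Leung and Smolin~\cite{bhls}. We show that all the capacities of a gate can stay below a constant while its cost grows linearly with the number of qubits. This happens already for a gate that only evaluates a Boolean function of classical inputs. We present this result in Section~\ref{sec:intro_gap}. We then show that the ratio between cost and capacity is never more than linear in the number of qubits, which we present in Section~\ref{sec:intro_rst}.

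\subsection{Irreversibility of Interactive Quantum Communication}
\label{sec:intro_gap}
\subsubsection{Background and Related Work}
\paragraph{Costs and capacities}
Let $U$ be a unitary gate acting on a system of Alice and a system of Bob. Its amortized communication cost $\AQCC(U)$ is the number of qubits per copy that they must exchange to simulate $U^{\otimes n}$ for large $n$, given any entangled state. Its amortized entanglement cost $\AEC(U)$ is the number of ebits per copy that they must consume when local operations and classical communication (LOCC) are free. In the other direction, the gate can generate $E(U)$ ebits per use. With free entanglement, it can transmit $C_\to(U)$ bits per use from Alice to Bob, or $C_\leftarrow(U)$ bits from Bob to Alice. Formal definitions are in Section~\ref{sec:prelim}.

For CNOT and SWAP, the costs match the capacities. Ref.~\cite{bhls} gave formulas for the capacities and asked when such a match occurs. On the side of costs, Touchette~\cite{touchette} identified amortized communication with quantum information cost for a known input distribution. The prior-free information cost was introduced in Ref.~\cite{bgkmt} and is the subject of Ref.~\cite{ddpt}.

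\paragraph{Known separations}
Harrow and Shor~\cite{hs} found gates whose forward and backward capacities, or whose entangling and disentangling capacities, differ almost exponentially. Harrow and Leung~\cite{hl} found a gate of local dimension $d$ that creates about $\log d$ ebits but transmits only $O(\log\log d)$ bits. Their gate is expensive to simulate with EPR pairs and cheap with a better entangled state. In these examples a large cost is always accompanied by some large capacity.

Other separations restrict either the simulation or the capacity. Wakakuwa, Soeda and Murao~\cite{wsm} showed that two-round protocols need a full ebit per copy even for weak controlled gates, and that further rounds help. Montanaro and Winter~\cite{mw} remarked that a capacity defined with product inputs can be far below communication complexity. Their quantity is only a lower bound on $C_\to$.

\subsubsection{Results}
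Our gate tests whether a point lies on a line in a finite plane.

\begin{summary}[Informal summary of Theorem~\ref{thm:gap}]
For every even $m\geq2$, there is a diagonal gate $U_m=U_m^\dagger$ on $m+m$ qubits with
\begin{equation}
E(U_m),\ C_\to(U_m),\ C_\leftarrow(U_m)\leq 15
\qquad\text{and}\qquad
\AQCC(U_m),\ \AEC(U_m)\geq \frac m2 .
\end{equation}
The capacities allow arbitrary ancillas. Both costs allow any number of rounds. The communication cost allows any shared state, and the entanglement cost counts every ebit supplied.
\end{summary}

Thus no function of these capacities bounds the cost of a gate. For comparison, every gate on $m+m$ qubits can be simulated with $2m$ qubits, by sending one input across and back.

To prove the capacity bound, we view a bipartite pure state as a matrix. Two lines share at most one point, and this implies that the gate changes the Schatten $4$-norm of the matrix by at most a constant factor. It preserves the $2$-norm, so interpolation bounds the change in entropy. The $4$-norm estimate is the matrix form of Rudin's argument for $\Lambda(4)$ sets~\cite{rudin}, developed by Harcharras~\cite{harcharras}. To prove the cost bound, we use the discrepancy method in the form of factorization norms~\cite{ls,lss}. Matrices without four-cycles are known to have large factorization norm when their degree is large~\cite{bht}. What is new is the observation that the two estimates place capacity and cost on opposite sides of an unbounded gap.

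\subsection{An Approximate Reverse Shannon Theorem}
\label{sec:intro_rst}
\subsubsection{Background and Related Work}
\paragraph{Simulating weak gates}
Sending an input across and back costs $2\log d$ qubits, so an upper bound of $O(\log d)$ times the capacity is mainly a statement about gates of small capacity. Cirac, D\"ur, Kraus and Lewenstein~\cite{cdkl} implemented the two-qubit gate $e^{i\theta Z\otimes Z}$ with $O(\theta)$ ebits on average. They apply the gate with a random sign and double the angle after each failure. Berry~\cite{berry} reduced the entanglement further and compressed the accompanying communication. Refs.~\cite{fsxz,ss} give recent results on such gates. Applied to a general Hamiltonian $H$ one product term at a time, these methods cost the sum of the norms of the terms, which can exceed $\|H\|$ by a power of $d$. The small incremental entangling theorem~\cite{vmv} gives the much better bound $O(\|H\|\log d)$, but for the entangling capacity rather than the cost.

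\paragraph{Lower bounds on capacities}
Every gate that is not a product has positive capacities~\cite{bhls}, but the proof is not quantitative enough to compare them. Harrow and Leung~\cite{hl} pointed out that no lower bound on the communication capacity in terms of the entangling capacity was known, even in a fixed dimension. They also left open whether their gate has bounded communication capacity.

\subsubsection{Results}
We compare costs and capacities with a third quantity. The \emph{strength} $\delta(U)$ is the least operator norm $\|H\|$ such that $U=(V\otimes W)e^{iH}$, with $V$ and $W$ local unitaries.

\begin{summary}[Informal summary of Theorem~\ref{thm:rst} and Corollary~\ref{cor:ratio}]
Let $U$ be a finite-dimensional bipartite unitary whose smaller side has dimension $d\geq2$. Each of $E(U)$, $C_\to(U)$ and $C_\leftarrow(U)$ is $\Omega(\delta(U))$, with a constant that does not depend on the dimensions. Both amortized costs are $O(\delta(U)\log d)$. Consequently, the largest ratio between a cost and a capacity, over non-product gates of local dimension $d$, is $\Theta(\log d)$.
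\end{summary}

To prove the upper bound, we reduce to gates $e^{i\theta S}$ in which $S$ is a reflection. We apply $n$ copies with random signs while moving only $O(\theta^2n)$ of the inputs, in superposition, and we correct the wrong signs by the doubling of Ref.~\cite{cdkl}. A linear code keeps the description of the signs short.

To prove the lower bound, we build a controlled-phase gate of constant angle from $O(1/\delta)$ uses of $U$, with an eigenvector of $U$ as a catalyst. The difficulty is that the catalyst may hold $\log d$ ebits, so a slight disturbance could cancel the gain. We arrange that it is only ever disturbed by unital noise, which cannot lower its entropy.

The theorem answers the first question of Harrow and Leung: every gate has $C_\to(U)=\Omega(E(U)/\log d)$. We also show that their gate has bounded communication capacity, so this bound is optimal (Corollary~\ref{cor:caps}). We have not tried to optimize any of the constants.

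\section{Preliminaries}
\label{sec:prelim}
Hilbert spaces are finite-dimensional and logarithms are in base $2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms and $h$ for the binary entropy. A \emph{reflection} is a Hermitian unitary. The maximally entangled state between $A$ and a copy $A'$ is $\Phi_{AA'}$.

\subsection{Quantum Information Theory}
We write $H(\cdot)$ for the von Neumann entropy and $\Ent(\psi)$ for the entropy of either party's share of a pure state $\psi$. The Holevo information of an ensemble with average state $\bar\rho$ is
\begin{equation}
\chi=H(\bar\rho)-\sum_ip_iH(\rho_i)=\sum_ip_iD(\rho_i\|\bar\rho).
\end{equation}
The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The purified distance $P=\sqrt{1-F^2}$ is a metric, it does not increase under channels, and it bounds the trace distance from above. We also have
\begin{equation}
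\label{eq:DP}
D(\rho\|\sigma)\geq-\log F(\rho,\sigma)^2\geq P(\rho,\sigma)^2 .
\end{equation}
Two qubit states at trace distance at most $t\leq1/2$ have entropies within $h(t)$ of each other. Unital channels do not decrease entropy. See Refs.~\cite{wilde,tomamichel} for these facts and for the other standard entropy inequalities that we use.

We need one case of the Riesz--Thorin theorem for Schatten norms~\cite{px}. Suppose that a linear map on complex matrices of a fixed size has norm at most $1$ for $\|\cdot\|_2$ and at most $K$ for $\|\cdot\|_4$. Then for $\vartheta\in[0,1]$ it has norm at most $K^\vartheta$ for $\|\cdot\|_p$, where $1/p=(1-\vartheta)/2+\vartheta/4$.

\subsection{Interactive Protocols}
In a protocol, Alice and Bob start with their inputs and a shared pure state that does not depend on the inputs. They alternate local isometries with messages of fixed sizes, for any finite number of rounds. At the end they discard everything except their outputs. A protocol \emph{simulates} $U^{\otimes n}$ with error $\varepsilon$ if half the diamond norm of the difference between the two channels is at most $\varepsilon$.

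\begin{definition}
Let $Q(n,\varepsilon)$ be the least total number of qubits exchanged by a protocol that simulates $U^{\otimes n}$ with error $\varepsilon$. We set
\begin{equation}
\AQCC(U):=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{Q(n,\varepsilon)}{n}.
\end{equation}
We define $\AQCC_0(U)$ in the same way for protocols with no shared entanglement. We define $\AEC(U)$ in the same way from the number of ebits supplied to an LOCC protocol that has no other shared entanglement.
\end{definition}

By teleportation, $\AQCC_0(U)$ bounds both of the other costs from above. All three costs are subadditive under composition of gates.

\subsection{Capacities of a Gate}
The asymptotic capacities of $U$ are given by the following formulas~\cite{bhls}, which we take as definitions:
\begin{align}
E(U)&=\sup_\psi\big[\Ent(U\psi)-\Ent(\psi)\big],\\
C_\to(U)&=\sup_{\{p_i,\psi_i\}}\big[\chi_{\mathrm{Bob}}(\{p_i,U\psi_i\})-\chi_{\mathrm{Bob}}(\{p_i,\psi_i\})\big].
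\end{align}
The states are pure and may include ancillas on both sides. The ensembles are finite, and $\chi_{\mathrm{Bob}}$ is the Holevo information of Bob's marginals. The capacity $C_\leftarrow$ is defined with the roles exchanged. Local unitaries do not affect any of these quantities.

Bob's average state can be purified on Alice's side, so its entropy rises by at most $E(U)$. The entropy of each of his marginals falls by at most $E(U^\dagger)$. Hence
\begin{equation}
\label{eq:CE}
C_\to(U),\ C_\leftarrow(U)\leq E(U)+E(U^\dagger).
\end{equation}
Running a simulation on many copies of a state or of an ensemble gives the standard converse bounds
\begin{equation}
\label{eq:converse}
E(U)\leq\AEC(U),\qquad C_\to(U),\ C_\leftarrow(U)\leq2\,\AQCC(U).
\end{equation}

\section{A Gate with Constant Capacity and Linear Cost}
Let $m\geq2$ be even and let $q=2^{m/2}$. Alice's input is a point $x\in\mathbb F_q^2$ and Bob's input $y\in\mathbb F_q^2$ specifies a line. We define
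\begin{equation}
f(x,y):=\begin{cases}1&\text{if }x_2+y_2=x_1y_1,\\0&\text{otherwise,}\end{cases}
\qquad\qquad
U_m\ket{x}\ket{y}:=(-1)^{f(x,y)}\ket{x}\ket{y}.
\end{equation}
Let $M$ be the matrix with entries $f(x,y)$. Every row and every column of $M$ has $q$ ones. Two distinct rows $x$ and $x'$ have exactly one common $1$ if $x_1\neq x_1'$, and none otherwise.

\begin{theorem}
\label{thm:gap}
The following hold for every even $m\geq2$ and every $n\geq1$.
\begin{enumerate}
\item $E(U_m)\leq7.1$ and $C_\to(U_m),C_\leftarrow(U_m)\leq15$.
\item A protocol that simulates $U_m^{\otimes n}$ with error $\varepsilon<1$ exchanges at least $nm/2+\log(1-\varepsilon)$ qubits. An LOCC protocol that does so needs at least the same number of ebits.
\item Suppose that, on every classical input $(x^n,y^n)$, Bob outputs all the values $f(x_i,y_i)$ correctly with probability at least $1-\varepsilon>1/2$. Then the protocol exchanges at least $nm/4+\log(1-2\varepsilon)$ qubits.
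\end{enumerate}
\end{theorem}

The third item uses the error criterion of Ref.~\cite{ddpt}, which asks for correctness on each classical input but not for coherence between inputs.

\subsection{Bounding the Capacities}
We identify a pure state on the inputs and ancillas with a block matrix $\psi=(\psi_{xy})$. Its rows are indexed by Alice's input and ancilla, and its columns by Bob's. The squared singular values of $\psi$ are then the eigenvalues of either marginal. We write $M\circ\psi$ for the matrix with blocks $M_{xy}\psi_{xy}$.

\begin{lemma}
\label{lem:four}
Let $M$ be a $0/1$ matrix in which any two distinct rows have at most one common $1$. Then $\|M\circ\psi\|_4\leq2^{1/4}\|\psi\|_4$ for every block matrix $\psi$, whatever the size of the blocks.
\end{lemma}

The fourth power of the norm is a sum over closed walks of length four. The hypothesis leaves only the walks that repeat a row or a column. The proof is in Appendix~\ref{app:four}.

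\begin{proposition}
\label{prop:cap}
Let $M$ be as in Lemma~\ref{lem:four}, let $t$ be real, and let $U\ket x\ket y=e^{itM_{xy}}\ket x\ket y$. Then
\begin{equation}
E(U),\ E(U^\dagger)\leq4\log\big(1+2^{1/4}|e^{it}-1|\big).
\end{equation}
\end{proposition}
\begin{proof}
The gate acts as $\psi\mapsto\psi+(e^{it}-1)M\circ\psi$. This map preserves the $2$-norm. By Lemma~\ref{lem:four}, it multiplies the $4$-norm by at most $K:=1+2^{1/4}|e^{it}-1|$. Interpolation gives
\begin{equation}
\log\|U\psi\|_p\leq\vartheta\log K+\log\|\psi\|_p,\qquad p=2+\vartheta+O(\vartheta^2).
\end{equation}
If the unit vector $\psi$ has squared singular values $\lambda_i$, then
\begin{equation}
\log\|\psi\|_p=\frac1p\log\sum_i\lambda_i^{p/2}=-\frac\vartheta4\Ent(\psi)+O(\vartheta^2).
\end{equation}
Dividing by $\vartheta$ and letting $\vartheta\to0$ gives $\Ent(\psi)-\Ent(U\psi)\leq4\log K$ for all $\psi$. This is the bound on $E(U^\dagger)$. Replacing $t$ by $-t$ gives the bound on $E(U)$.
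\end{proof}

\subsection{Bounding the Cost}
The next lemma applies to any diagonal gate with entries $u(x,y)=\pm1$, where each input takes $D$ values. For a distribution $\mu$, let $\Lambda$ be the matrix with entries $\mu(x,y)u(x,y)$. We test a protocol on the state
\begin{equation}
\ket{\Psi_\mu}:=\sum_{x,y}\sqrt{\mu(x,y)}\,\ket{xy}_R\ket x\ket y ,
\end{equation}
where $R$ is a reference system. Let $F$ be the fidelity between the output of the protocol and that of the gate.

\begin{lemma}
\label{lem:disc}
If a protocol sends $Q_\to$ qubits from Alice to Bob and $Q_\leftarrow$ qubits from Bob to Alice, then
\begin{equation}
F\leq2^{\min(Q_\to,Q_\leftarrow)}D\|\Lambda\|.
\end{equation}
If an LOCC protocol uses $e$ ebits, then $F\leq2^{e/2}D\|\Lambda\|$.
\end{lemma}

This is the factorization argument of Ref.~\cite{ls}, adapted to coherent simulations. We prove it in Appendix~\ref{app:disc}.

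\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Proposition~\ref{prop:cap} with $t=\pi$ gives $E(U_m)=E(U_m^\dagger)\leq4\log(1+2^{5/4})<7.1$. With \eqref{eq:CE}, this proves the first item.

Let $J_k$ be the $k\times k$ all-ones matrix. The intersection pattern of the rows gives
\begin{equation}
MM^T=qI+J_{q^2}-I_q\otimes J_q .
\end{equation}
So $M$ has singular value $q$ on the all-ones vector, and its other singular values are $\sqrt q$ or $0$. The matrix $J_{q^2}/q-M$ therefore has norm $\sqrt q$. Its entries have the signs $(-1)^{f(x,y)}$, and their absolute values sum to $2q^2(q-1)$. Let $\mu$ be proportional to these absolute values. With $D=q^2$ we get
\begin{equation}
D\|\Lambda\|=\frac{\sqrt q}{2(q-1)}\leq q^{-1/2}=2^{-m/4}.
\end{equation}
For $n$ copies we use $\mu^{\otimes n}$, and this quantity is raised to the power $n$. A simulation with error $\varepsilon$ has $F^2\geq1-\varepsilon$. Lemma~\ref{lem:disc} then gives
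\begin{equation}
1-\varepsilon\leq2^{Q_\to+Q_\leftarrow-nm/2}\qquad\text{and}\qquad1-\varepsilon\leq2^{e-nm/2},
\end{equation}
which is the second item.

For the third item we uncompute the protocol, as in Ref.~\cite{cdnt}. We may assume that its local operations are unitaries controlled by the inputs, with all ancillas included in the shared state $\Theta$. The players run the protocol, Bob applies the sign $(-1)^{\text{parity of his output}}$, and they run the protocol backwards. If the original protocol exchanges $Q$ qubits, the new one sends $Q$ qubits in each direction. On input $(x^n,y^n)$, the overlap of the final workspace with $\Theta$ is the expectation of that sign. This overlap has the sign $\prod_i(-1)^{f(x_i,y_i)}$ and magnitude at least $1-2\varepsilon$. Hence $1-2\varepsilon\leq F\leq2^{Q-nm/4}$.
\end{proof}

The gap persists for weak gates. For an integer $k\geq1$, the diagonal gate with entries $e^{i\pi f(x,y)/k}$ has capacities at most $44/k$, by Proposition~\ref{prop:cap} and \eqref{eq:CE}. Its $k$-th power is $U_m$, so its costs are at least $m/(2k)$. With $k=\lceil\sqrt m\rceil$, the capacities tend to zero while the costs tend to infinity.

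\section{A Reverse Shannon Theorem up to a Logarithmic Factor}
We now consider an arbitrary unitary $U$ on $A\otimes B$, with local dimensions $d_A$ and $d_B$. Recall that
\begin{equation}
\delta(U):=\min\big\{\|H\|:\ U=(V\otimes W)e^{iH},\ V,W\text{ unitary},\ H\text{ Hermitian}\big\}\leq\pi .
\end{equation}

\begin{theorem}
\label{thm:rst}
Let $d=\min(d_A,d_B)\geq2$, and let $\Gamma$ be any one of $E(U)$, $C_\to(U)$ and $C_\leftarrow(U)$. Then
\begin{equation}
\Gamma\geq10^{-5}\,\delta(U)
\qquad\text{and}\qquad
\AQCC_0(U)\leq86\lceil\log d\rceil\,\delta(U).
\end{equation}
In particular, $\AQCC(U)$ and $\AEC(U)$ are at most $10^7\lceil\log d\rceil\,\Gamma$.
\end{theorem}

The two inequalities are Propositions~\ref{prop:upper} and~\ref{prop:lower} below.

\subsection{Simulating a Gate in Proportion to its Strength}
We may assume that $d=d_A$, and we write $L:=\lceil\log d\rceil$.

\begin{proposition}
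\label{prop:upper}
$\AQCC_0(U)\leq(66+20L)\,\delta(U)$.
\end{proposition}

The main step applies a weak gate with random signs, at a cost roughly quadratic in the angle.

\begin{lemma}
\label{lem:signs}
Let $S$ be a reflection on $A\otimes B$ and let $0<\theta\leq1/8$. For $n$ copies of $A\otimes B$, there is a protocol without shared entanglement that exchanges
\begin{equation}
n\big(3h(16\theta^2)+16\theta^2L\big)+o(n)
\end{equation}
qubits and simulates the following operation with error $o(1)$. Draw signs $s\in\{\pm1\}^n$ from a fixed distribution whose coordinates are uniform and pairwise independent, give $s$ to both players, and apply $\bigotimes_je^{is_j\theta S}$.
\end{lemma}

The protocol uses two ingredients. Let $w:=\lceil8\theta^2n\rceil$, and let $|z|$ denote the Hamming weight of $z\in\mathbb F_2^n$. The first ingredient is a truncated Taylor series, expanded in the monomials $s^z=\prod_js_j^{z_j}$ on $\{\pm1\}^n$:
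\begin{equation}
p(s):=\sum_{k<w}\frac{\big(i\theta\sum_js_j\big)^k}{k!}=\sum_{|z|<w}c_zs^z,
\qquad
\nu:=\Big(\sum_z|c_z|^2\Big)^{1/2}.
\end{equation}
The second is a matrix $G\in\mathbb F_2^{\ell\times n}$ with $Gz\neq0$ whenever $0<|z|\leq2w$. For large $n$ there are fewer than $2^{nh(2w/n)}$ such strings. By the union bound over a random matrix, we can take $\ell=\lceil nh(2w/n)\rceil$.

\begin{tcolorbox}[boxrule=0.6pt,colback=white,sharp corners=all]
\begin{protocol}
\label{prot:signs}
The inputs are $A_1,\dots,A_n$ and $B_1,\dots,B_n$.
\begin{enumerate}
\item Alice prepares $\nu^{-1}\sum_{|z|<w}c_z\ket z$, encoded in $\ell$ qubits.
\item Controlled on $z$, she swaps the systems $A_j$ with $z_j=1$, in order, into a blank buffer of $w$ systems. She sends $z$ and the buffer to Bob.
\item Controlled on $z$, Bob applies $S$ to each buffered system $A_j$ and his own $B_j$. He returns both registers, and Alice undoes her swaps.
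\item Alice applies the isometry $\ket z\mapsto\ket{Gz}$ and measures in the Hadamard basis. She sends the outcome $u\in\mathbb F_2^\ell$ to Bob. Both players set $s_j:=(-1)^{(G^Tu)_j}$.
\end{enumerate}
\end{protocol}
\end{tcolorbox}

The idea of the analysis is that the outcome $u$ applies $p(s_1S_1,\dots,s_nS_n)$, and that the code makes the signs independent enough for $p$ to approximate the exponential. Low-weight control states and truncated Taylor series are familiar from Hamiltonian simulation~\cite{cgmsy,bccks}, and limited independence from codes goes back to Ref.~\cite{abi}. The proof of Lemma~\ref{lem:signs} is in Appendix~\ref{app:signs}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix a reflection $S$ and let $r(\theta):=\AQCC_0(e^{i\theta S})$. Sending $A$ across and back gives $r(\theta)\leq2L$ for all $\theta$.

Let $0<\theta\leq1/8$ and run Protocol~\ref{prot:signs}. The copies with $s_j=1$ are finished, and the others need the correction $e^{2i\theta S}$. By Chebyshev's inequality, there are at most $n/2+n^{2/3}$ of the latter, except with probability $o(1)$. The players know which copies these are. They pad them with dummy systems to that fixed number and simulate the correction. Therefore
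\begin{equation}
\frac{r(\theta)}{\theta}\leq\frac{3h(16\theta^2)}{\theta}+16\theta L+\frac{r(2\theta)}{2\theta}.
\end{equation}
We iterate until the angle exceeds $1/8$, where the last term is at most $16L$. Counted from the largest, the angles that appear before that point are at most $2^{-3-j}$, for $j=0,1,\dots$. We use $h(t)\leq t\log(e/t)$, and the fact that $\theta\log(e/(16\theta^2))$ increases on $(0,1/8]$. This gives, for all $\theta>0$,
\begin{equation}
\label{eq:reflection}
\frac{r(\theta)}\theta\leq16L+\sum_{j\geq0}2^{-j}\Big(6\big(\log(4e)+2j\big)+2L\Big)\leq66+20L .
\end{equation}

Now write $U=(V\otimes W)e^{iH}$ with $\|H\|=\delta(U)$, and let $\theta:=\|H\|/2$. For unit vectors $a,b\in\mathbb R^3$ and the Pauli matrices $\vec\sigma$, we have
\begin{equation}
\tfrac12\Tr\big(e^{i\theta a\cdot\vec\sigma}e^{i\theta b\cdot\vec\sigma}\big)=\cos^2\theta-(a\cdot b)\sin^2\theta .
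\end{equation}
This takes every value in $[\cos2\theta,1]$, and in particular the value $\cos\lambda$ for every eigenvalue $\lambda$ of $H$. Elements of $SU(2)$ with equal traces are conjugate. So there are qubit reflections $S_\lambda$ and $S'_\lambda$ with $e^{i\lambda Z}=e^{i\theta S_\lambda}e^{i\theta S'_\lambda}$. Let $\Pi_\lambda$ be the spectral projectors of $H$. Then
\begin{equation}
e^{iH\otimes Z}=e^{i\theta S}e^{i\theta S'},\qquad S:=\sum_\lambda\Pi_\lambda\otimes S_\lambda,\qquad S':=\sum_\lambda\Pi_\lambda\otimes S'_\lambda .
\end{equation}
Bob supplies the extra qubit in the state $\ket0$, so this gate acts on the inputs as $e^{iH}$. Alice's dimension is still $d$. Applying \eqref{eq:reflection} to the reflections $S$ and $S'$ proves the claim.
\end{proof}

\subsection{Extracting Capacity in Proportion to the Strength}
\begin{proposition}
\label{prop:lower}
If $\Gamma$ is any one of $E(U)$, $C_\to(U)$ and $C_\leftarrow(U)$, then $\Gamma\geq10^{-5}\delta(U)$.
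\end{proposition}

We first choose the local unitaries. Let $V$ and $W$ maximize $\operatorname{Re}\Tr\big((V\otimes W)^\dagger U\big)$, and replace $U$ by $(V\otimes W)^\dagger U$. This changes neither $\Gamma$ nor $\delta(U)$. We define
\begin{equation}
N_A:=\frac{\Tr_BU}{d_B},\qquad N_B:=\frac{\Tr_AU}{d_A}.
\end{equation}
The operator $N_B$ is what Bob's input undergoes when Alice feeds in half of $\Phi_{AA'}$ and finds that state intact afterwards.

\begin{lemma}
\label{lem:normal}
With this choice of local unitaries, $N_A$ and $N_B$ are positive semidefinite, and all their eigenvalues lie in $[1-25\Gamma,1]$.
\end{lemma}

The lemma says that a gate of small capacity is nearly the identity whenever one of its inputs is maximally mixed. We prove it in Appendix~\ref{app:normal}. It does not yet bound $\delta(U)$, because the gate may act strongly on a few entangled inputs. The next protocol exploits exactly those inputs.

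Let $e^{i\lambda}$ be an eigenvalue of $U$, with $|\lambda|\leq\pi$ as large as possible, and let $\varphi$ be a corresponding unit eigenvector. We have $|\lambda|\geq\delta(U)$, and we may assume that $\lambda\neq0$. We set $T:=\lfloor\pi/|\lambda|\rfloor$, so that $\pi/2<T|\lambda|\leq\pi$.

\begin{tcolorbox}[boxrule=0.6pt,colback=white,sharp corners=all]
\begin{protocol}
\label{prot:phase}
Alice holds a control qubit $X$ and Bob holds a control qubit $Y$, both in the state $\ket+$. Their other registers are in the state
\begin{equation}
\xi:=\varphi_{A_0B_0}\otimes\bigotimes_{i=1}^T\big(\Phi_{A_iA_i'}\otimes\Phi_{B_iB_i'}\big),
\end{equation}
where Alice holds all the $A$ registers and Bob all the $B$ registers. For $i=1,\dots,T$:
\begin{enumerate}
\item Controlled on $X$, Alice swaps $A_0$ into the input of the gate if $x=1$, and $A_i$ if $x=0$.
\item Controlled on $Y$, Bob swaps $B_0$ into the input of the gate if $y=1$, and $B_i$ if $y=0$.
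\item They apply $U$ and undo their swaps.
\end{enumerate}
\end{protocol}
\end{tcolorbox}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\gamma:=25\Gamma$, and suppose for a contradiction that $T\gamma\leq1/800$. Write the final state of Protocol~\ref{prot:phase} as $\frac12\sum_{x,y}\ket x\ket y\ket{\xi_{xy}}$.

\emph{The controls undergo a controlled phase.} We have $\xi_{11}=e^{iT\lambda}\xi$. In the other branches, each step uses fresh maximally entangled pairs, so
\begin{equation}
\langle\xi|\xi_{01}\rangle=\bra\varphi N_B^T\ket\varphi,\qquad
\langle\xi|\xi_{10}\rangle=\bra\varphi N_A^T\ket\varphi,\qquad
\langle\xi|\xi_{00}\rangle=\Big(\frac{\Tr N_A}{d_A}\Big)^T,
\end{equation}
where the exponent $T$ denotes a power. By Lemma~\ref{lem:normal}, these three numbers are at least $1-T\gamma$.

From now on we treat $X$ as measured in the computational basis, which does not change Bob's marginal. Let $\tau_x$ be the final state of $Y$ given $x$, and let $\ket{\omega_x}:=(\ket0+e^{iT\lambda x}\ket1)/\sqrt2$. The overlaps above give
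\begin{equation}
\bra{\omega_x}\tau_x\ket{\omega_x}\geq(1-T\gamma)^2\geq1-\tfrac1{400}.
\end{equation}
It follows that $H(Y|X)\leq h(1/400)<0.026$, and that $\tau_x$ is within trace distance $1/20$ of $\omega_x$. The average of $\omega_0$ and $\omega_1$ has eigenvalues $\frac12(1\pm\cos(T\lambda/2))$, with $0\leq\cos(T\lambda/2)\leq1/\sqrt2$. Its entropy is therefore at least $0.6$. Since $h(1/20)<0.29$, we obtain
\begin{equation}
\label{eq:gain}
I(X;Y)-H(Y|X)=H(Y)-2H(Y|X)>\tfrac14 .
\end{equation}

\emph{Communication.} Consider the ensemble in which $x$ is a uniform classical bit. Bob's Holevo information starts at $0$ and ends at $I(X;Y)$ or more. Only the $T$ uses of the gate can change it. Hence $T\,C_\to(U)>1/4$, and by symmetry $T\,C_\leftarrow(U)>1/4$.

\emph{Entanglement.} We claim that $\Ent(\xi_{xy})\geq\Ent(\varphi)$ in all four branches. For $xy=11$ the state is unchanged up to a phase. For $xy=00$ it still contains $\varphi$ as a tensor factor. For $xy=01$, the register $B_0$ passes $T$ times through the unital channel
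\begin{equation}
\rho\mapsto\Tr_A\Big[U\Big(\frac{I}{d_A}\otimes\rho\Big)U^\dagger\Big],
\end{equation}
while Bob's other registers stay in a pure state. His entropy therefore does not decrease. For $xy=10$ the same argument applies on Alice's side.

Let $\hat B$ denote all of Bob's registers except $Y$. Given $x$, the state of $\hat B$ is the average over $y$ of the marginals of $\xi_{xy}$. By concavity, $H(\hat B|X)\geq\Ent(\varphi)$. Data processing and the Araki--Lieb inequality now bound the final entanglement:
\begin{equation}
H(Y\hat B)=I(X;Y\hat B)+H(Y\hat B|X)\geq I(X;Y)+H(\hat B|X)-H(Y|X)>\Ent(\varphi)+\tfrac14 .
\end{equation}
The initial entanglement was $\Ent(\varphi)$, so $T\,E(U)>1/4$.

In every case $T\Gamma>1/4$, which contradicts $25\,T\Gamma\leq1/800$. We conclude that
\begin{equation}
\Gamma>\frac1{20000\,T}\geq\frac{|\lambda|}{20000\,\pi}\geq10^{-5}\delta(U). \qedhere
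\end{equation}
\end{proof}

\subsection{Optimality and Consequences}
\begin{corollary}
\label{cor:ratio}
Fix one of the costs $\AQCC$, $\AQCC_0$, $\AEC$ and one of the capacities $E$, $C_\to$, $C_\leftarrow$. For $d\geq4$, the supremum of the ratio of the cost to the capacity, over non-product unitaries on $\mathbb C^d\otimes\mathbb C^d$, lies between $\frac1{15}\lfloor\frac12\log d\rfloor$ and $10^7\lceil\log d\rceil$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:rst}. For the lower bound, let $m=2\lfloor\frac12\log d\rfloor$ and pad $M$ with zero rows and columns to size $d\times d$. Proposition~\ref{prop:cap} still bounds the capacities of the resulting gate by $15$. Any simulation of that gate gives a simulation of $U_m$, so its costs are at least $m/2$.
\end{proof}

Theorem~\ref{thm:rst} also compares the capacities with one another.

\begin{corollary}
\label{cor:caps}
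Every gate satisfies $E(U)\leq10^7\lceil\log d\rceil\,C_\to(U)$, where $d=\min(d_A,d_B)\geq2$. The order $\log d$ is optimal. Indeed, for every bipartite unit vector $\phi$, the gate $I-2\ket\phi\bra\phi$ has $C_\to,C_\leftarrow\leq25$, and for a suitable $\phi\in\mathbb C^d\otimes\mathbb C^d$ it has $E\geq\log(d-1)$.
\end{corollary}

The first claim follows from \eqref{eq:converse} and Theorem~\ref{thm:rst}. The example is the gate of Harrow and Leung~\cite{hl}, whose bound $O(\log\log d)$ we improve to a constant in Appendix~\ref{app:hl}.

\section{Conclusion}
For bipartite unitary gates, the reverse Shannon theorem holds up to a factor $\Theta(\log d)$ and no better. The point--line gate shows that the cost of an interaction is not bounded by any function of its entangling and communication capacities, even when the inputs are classical. A compression theorem for interactive protocols therefore cannot in general be restated in terms of capacity. On the positive side, every capacity considered here is at least a constant times the strength of the gate, and every cost is at most $O(\log d)$ times that strength.

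Several questions remain. Our lower bound on the entanglement cost counts all ebits supplied, and we have not treated catalysts that are returned at the end. We do not know whether a gate of bounded capacity can cost nearly the maximum $2\log d$, or whether the factor $\log d$ suffices for bipartite isometries. It also remains open whether some simple quantity determines the amortized cost of each individual gate up to a constant factor.

\appendix
\section{Proofs for the Point--Line Gate}
\subsection{Proof of Lemma~\ref{lem:four}}
\label{app:four}
Let $\phi:=M\circ\psi$. We split the fourth power of the norm into diagonal and off-diagonal blocks:
\begin{equation}
\|\phi\|_4^4=\|\phi\phi^\dagger\|_2^2=\sum_x\|(\phi\phi^\dagger)_{xx}\|_2^2+\sum_{x\neq x'}\Big\|\sum_y\phi_{xy}\phi_{x'y}^\dagger\Big\|_2^2 .
\end{equation}
For $x\neq x'$, at most one $y$ contributes to the inner sum. The second term is therefore at most
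\begin{equation}
\sum_y\sum_{x,x'}\|\phi_{xy}\phi_{x'y}^\dagger\|_2^2
=\sum_y\sum_{x,x'}\Tr\big(\phi_{xy}^\dagger\phi_{xy}\,\phi_{x'y}^\dagger\phi_{x'y}\big)
=\sum_y\|(\phi^\dagger\phi)_{yy}\|_2^2 .
\end{equation}
We have $0\leq(\phi\phi^\dagger)_{xx}\leq(\psi\psi^\dagger)_{xx}$, because the left side keeps only some of the positive terms $\psi_{xy}\psi_{xy}^\dagger$. Hence
\begin{equation}
\sum_x\|(\phi\phi^\dagger)_{xx}\|_2^2\leq\sum_x\|(\psi\psi^\dagger)_{xx}\|_2^2\leq\|\psi\psi^\dagger\|_2^2=\|\psi\|_4^4 .
\end{equation}
The same bound holds for the sum over $y$. Together they give $\|\phi\|_4^4\leq2\|\psi\|_4^4$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:disc}}
\label{app:disc}
\paragraph{Communication}
Let $\Theta$ be the shared state. Expanding every message in the computational basis writes the protocol as an isometry $\sum_\tau A_\tau\otimes B_\tau$, where $\tau$ ranges over the transcripts. We claim that
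\begin{equation}
\label{eq:rowcol}
\Big\|\sum_\tau A_\tau A_\tau^\dagger\Big\|\leq2^{Q_\to},\qquad\sum_\tau B_\tau^\dagger B_\tau=2^{Q_\to}I .
\end{equation}
Both sums start as the identity, and we follow them through the protocol. The first is conjugated by each of Alice's isometries and is tensored with the identity when she receives a message. Neither step increases its norm. It undergoes a partial trace when she sends $k$ qubits, which multiplies its norm by at most $2^k$. The second sum is unchanged by Bob's isometries and by the messages he sends. It is multiplied by $2^k$ when he receives $k$ qubits. This proves \eqref{eq:rowcol}.

Let $A_\tau^x:=\bra xA_\tau\ket x$ and $B_\tau^y:=\bra yB_\tau\ket y$. These operators map the shares of $\Theta$ to the discarded registers. By Uhlmann's theorem, there is a unit vector $\zeta$ on the discarded registers such that
\begin{equation}
F=\sum_{x,y}\Lambda_{xy}\sum_\tau\bra\zeta A_\tau^x\otimes B_\tau^y\ket\Theta=\sum_{x,y}\Lambda_{xy}\langle\alpha_x|\beta_y\rangle,
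\end{equation}
where
\begin{equation}
\alpha_x:=\bigoplus_\tau\big((A_\tau^x)^\dagger\otimes I\big)\zeta,\qquad\beta_y:=\bigoplus_\tau\big(I\otimes B_\tau^y\big)\Theta .
\end{equation}
By \eqref{eq:rowcol}, these vectors have squared norms at most $2^{Q_\to}$. Therefore
\begin{equation}
F\leq\|\Lambda\|\Big(\sum_x\|\alpha_x\|^2\Big)^{1/2}\Big(\sum_y\|\beta_y\|^2\Big)^{1/2}\leq2^{Q_\to}D\|\Lambda\| .
\end{equation}
Exchanging the players gives the same bound with $Q_\leftarrow$.

\paragraph{Entanglement}
An LOCC operation has product Kraus operators. After we insert $e$ ebits, the simulated channel has Kraus operators $K_j$ that are sums of at most $2^e$ product operators. So the matrix $k_j(x,y):=\bra{xy}K_j\ket{xy}$ has rank at most $2^e$, and $\|k_j\|_1^2\leq2^e\|k_j\|_2^2$. Also $\sum_j|k_j(x,y)|^2\leq1$ for all $x$ and $y$. Hence
\begin{equation}
F^2=\sum_j\Big|\sum_{x,y}\Lambda_{xy}k_j(x,y)\Big|^2\leq\|\Lambda\|^2\sum_j\|k_j\|_1^2\leq2^eD^2\|\Lambda\|^2 .
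\end{equation}
\hfill$\square$

\section{Proofs for General Gates}
\subsection{Proof of Lemma~\ref{lem:signs}}
\label{app:signs}
Protocol~\ref{prot:signs} exchanges $3\ell+2wL$ qubits, which is the stated amount. The map $z\mapsto Gz$ is injective on strings of weight less than $w$, so its last step is well defined.

For uniform $u$, the monomial $s^z=(-1)^{u\cdot Gz}$ has mean zero whenever $0<|z|\leq2w$. The signs are therefore uniform and $2w$-wise independent, and in particular pairwise independent. The same is true of the signs $s_jv_j$, for any fixed $v\in\{\pm1\}^n$.

For any signs $s$ that are uniform and $2w$-wise independent,
\begin{equation}
\mathbb E\Big(\sum_js_j\Big)^{2w}\leq(2w-1)!!\,n^w\leq(2n)^ww! .
\end{equation}
The Taylor remainder of $e^{it}$ after $w$ terms is at most $|t|^w/w!$ in absolute value. Using $w!\geq(w/e)^w$ and $w\geq8\theta^2n$, we get
\begin{equation}
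\label{eq:taylor}
\mathbb E\,\big|e^{i\theta\sum_js_j}-p(s)\big|^2\leq\frac{(2\theta^2n)^w}{w!}\leq\Big(\frac e4\Big)^w=:\eta^2 .
\end{equation}
For fully independent signs we have $\mathbb E|p(s)|^2=\nu^2$. So \eqref{eq:taylor} also gives $|\nu-1|\leq\eta$.

Let $S_j$ denote $S$ acting on $A_jB_j$. After the third step the buffer is blank again, and the branch $z$ has undergone $\prod_jS_j^{z_j}$. The protocol and the ideal operation are therefore described by the isometries
\begin{equation}
K=\frac{2^{-\ell/2}}{\nu}\sum_u\ket u\otimes p(s_1S_1,\dots,s_nS_n),\qquad
K_0=2^{-\ell/2}\sum_u\ket u\otimes e^{i\theta\sum_js_jS_j},
\end{equation}
each followed by a measurement of $u$. The operator $(\nu K-K_0)^\dagger(\nu K-K_0)$ is a function of the commuting reflections $S_j$. On their joint eigenspace with eigenvalues $v_j$, it equals the left side of \eqref{eq:taylor} for the signs $s_jv_j$. Hence $\|\nu K-K_0\|\leq\eta$ and $\|K-K_0\|\leq2\eta$. The error of the simulation is at most $2\eta$, which tends to zero as $n\to\infty$. \hfill$\square$

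\subsection{Proof of Lemma~\ref{lem:normal}}
\label{app:normal}
The three capacities are permuted among themselves when the players are exchanged, so it is enough to treat $N_B$. It is a contraction, since it is a compression of $U$. By the choice of local unitaries, $\operatorname{Re}\Tr(WN_B)\leq\operatorname{Re}\Tr N_B$ for every unitary $W$. Thus $\operatorname{Re}\Tr N_B=\|N_B\|_1$, which forces $N_B\geq0$.

\paragraph{Product inputs}
For every pure state $\beta$ of Bob's input and ancilla $BB'$, we claim that
\begin{equation}
\label{eq:product}
\Ent\big(U(\Phi_{AA'}\otimes\beta)\big)\leq\min\big(E(U),C_\to(U)\big).
\end{equation}
The bound by $E(U)$ holds because the input is a product state. For the other bound, apply a uniformly random generalized Pauli operator to $A'$ and give $A'$ to Bob. His Holevo information is $0$ before the gate. After the gate it is
\begin{equation}
\log d_A+H(BB')-H(A'BB')=\log d_A+H(BB')-H(A)\geq H(BB'),
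\end{equation}
with entropies evaluated on $U(\Phi_{AA'}\otimes\beta)$. This proves \eqref{eq:product}.

\paragraph{The Choi state}
Let $\Psi:=U(\Phi_{AA'}\otimes\Phi_{BB'})$. By \eqref{eq:product} and its mirror image, $\Ent(\Psi)\leq\Gamma$ for each of the three choices of $\Gamma$. The largest eigenvalue of either marginal is then at least $2^{-\Gamma}\geq1-\Gamma$. So there are unit vectors $a$ on $AA'$ and $b$ on $BB'$ with $P(\Psi,a\otimes b)\leq\sqrt\Gamma$.

The marginal of $\Psi$ on $A'$ is maximally mixed. By monotonicity and Uhlmann's theorem, there is a unitary $V$ on $A$ with $P(a,V\Phi_{AA'})\leq\sqrt\Gamma$. In the same way, there is a unitary $W$ on $B$ with $P(b,W\Phi_{BB'})\leq\sqrt\Gamma$. So $\Psi$ is within $3\sqrt\Gamma$ of $V\Phi_{AA'}\otimes W\Phi_{BB'}$. The overlap of these two vectors is $\Tr((V\otimes W)^\dagger U)/(d_Ad_B)$. By our choice of local unitaries, its modulus is largest when $V$ and $W$ are the identity. Hence
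\begin{equation}
\label{eq:choi}
P(\Psi,\Phi_{AA'}\otimes\Phi_{BB'})\leq3\sqrt\Gamma .
\end{equation}

\paragraph{Arbitrary inputs for Bob}
For a state $\sigma$ on $B$, let $\rho_\sigma$ be the marginal on $AA'$ of $U(\Phi_{AA'}\otimes\sigma)U^\dagger$. Let $\sigma_0$ be maximally mixed. By \eqref{eq:choi}, $P(\rho_{\sigma_0},\Phi_{AA'})\leq3\sqrt\Gamma$.

The uniform ensemble $\{\rho_\sigma,\rho_{\sigma_0}\}$ has Holevo information at most $\Gamma$. If $\Gamma=C_\leftarrow(U)$, this holds because Alice's state before the gate does not depend on Bob's choice. In the other two cases, the Holevo information is at most the entropy of the average state $\bar\rho=\rho_{(\sigma+\sigma_0)/2}$. That entropy is at most $\Gamma$ by \eqref{eq:product}, with $\beta$ a purification of $(\sigma+\sigma_0)/2$.

By \eqref{eq:DP}, $P(\rho_\sigma,\bar\rho)^2+P(\rho_{\sigma_0},\bar\rho)^2\leq2\Gamma$, and so $P(\rho_\sigma,\rho_{\sigma_0})\leq2\sqrt\Gamma$. The triangle inequality gives $P(\rho_\sigma,\Phi_{AA'})\leq5\sqrt\Gamma$. In other words,
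\begin{equation}
\Tr(\sigma N_B^2)=\bra{\Phi}\rho_\sigma\ket{\Phi}\geq1-25\Gamma
\end{equation}
for every $\sigma$. Since $0\leq N_B\leq I$, we conclude that $N_B\geq N_B^2\geq(1-25\Gamma)I$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:caps}}
\label{app:hl}
It remains to treat the gate $U=I-2\ket\phi\bra\phi$. We use the cyclic test of Ref.~\cite{hl}. Give the players $k-1$ copies of $\phi$. Let $Y_A$ and $Y_B$ shift their $k$ registers cyclically, and consider the projector
\begin{equation}
\Pi:=\frac1k\sum_{j=0}^{k-1}Y_A^j\otimes Y_B^j .
\end{equation}
It fixes $\phi^{\otimes k}$. If the first register is orthogonal to $\phi$ and the others hold $\phi$, then the $k$ shifted vectors are orthogonal, and $\Pi$ multiplies the norm by $1/\sqrt k$. So for every input $\psi$, with ancillas, the vector $e^{i\pi\Pi}(\psi\otimes\phi^{\otimes(k-1)})$ is within $2/\sqrt k$ of $U\psi\otimes\phi^{\otimes(k-1)}$.

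Instead of counting the qubits needed to implement this test, we treat $\Pi$ as a Hamiltonian. Since $\Pi$ is Hermitian, it is the average over $j$ of
\begin{equation}
\operatorname{Re}Y_A^j\otimes\operatorname{Re}Y_B^j-\operatorname{Im}Y_A^j\otimes\operatorname{Im}Y_B^j .
\end{equation}
A Hamiltonian $H_A\otimes H_B$ with $\|H_A\|,\|H_B\|\leq1$ changes the entanglement of any pure state, with ancillas, at a rate of at most $1.92$ ebits per unit time~\cite{clv}. The rate at a given state is linear in the Hamiltonian. Hence $E(e^{\pm i\pi\Pi})\leq2\cdot1.92\,\pi<12.5$, and \eqref{eq:CE} bounds both communication capacities of $e^{i\pi\Pi}$ by $25$.

Fix a finite ensemble of inputs for $U$. Appending copies of $\phi$ does not change its Holevo information. By the Alicki--Fannes inequality~\cite{wilde}, the Holevo information is continuous, with a modulus that depends only on the number of states in the ensemble. Letting $k\to\infty$ gives $C_\to(U),C_\leftarrow(U)\leq25$.

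Finally, let $\Omega$ be maximally entangled on the span of $\ket1,\dots,\ket{d-1}$ on each side, and take $\ket\phi=(\ket\Omega-\ket{00})/\sqrt2$. Then $U\ket{00}=\ket\Omega$, so $E(U)\geq\log(d-1)$. \hfill$\square$

\end{document}
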